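\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asm}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title[Modulus of continuity in exit time control]{A Sharp Lower Bound for the Modulus of Continuity in Stochastic Exit Time Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayraktar, Song and Yang gave a boundary condition that is sufficient for the continuity of the value function of a stochastic exit time control problem. For positive running costs, $C^2$ domains and time independent Lipschitz dynamics, we show that their condition is necessary and sufficient for Lipschitz continuity up to the boundary. If the domain is $C^3$ and the condition fails at one point, the modulus of continuity is at least of order $h\log(1/h)$. We find the best constant in this bound and show that a linear diffusion in the unit disc attains it.
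\end{abstract}

\maketitle

\section{Introduction}

On a filtered probability space $(\Omega,\mathcal F,\mathbb F,\P)$ with the usual conditions, carrying a $d$-dimensional $\mathbb F$-Brownian motion $W$, we study the $\R^n$-valued controlled diffusion
\begin{equation}\label{eq:sde}
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s,\qquad X_t=x .
\end{equation}
The control $\alpha$ ranges over the class $\mathcal A$ of progressively measurable processes taking values in a compact set $A$. Fix a bounded open set $O\subset\R^n$, write $Q=[0,T)\times O$, and let $\tau$ be the first time at which $(s,X_s)$ is outside $Q$. The value function is
\begin{equation}\label{eq:V}
V(t,x)=\inf_{\alpha\in\mathcal A}\E_{t,x}\int_t^\tau \ell(s,X_s,\alpha_s)\,ds,\qquad (t,x)\in\bar Q .
\end{equation}
For $\ell\equiv1$ it is the least expected time needed to leave $Q$.

Let $\rho$ be the signed distance to $\partial O$, taken positive in $O$, and let $L^a_t$ be the generator of \eqref{eq:sde} under the constant control $a$. Bayraktar, Song and Yang \cite{BSY} proved that, for $\ell\ge0$ and $\partial O\in C^2$, the function $V$ is continuous provided that at every $(t,x)\in[0,T)\times\partial O$
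\begin{equation}\label{eq:P}
\text{there is $a\in A$ with}\quad \sigma^\top(t,x,a)D\rho(x)\neq0\quad\text{or}\quad L^a_t\rho(x)<0 .\tag{P}
\end{equation}
The earlier criterion of \cite[Section V.2]{FS06} allowed only the second alternative. We ask how regular $V$ can be if \eqref{eq:P} is relaxed, even at a single point.

Suppose that $\ell>0$, that the data are Lipschitz in $x$, and that $\sigma$ is $\frac12$-H\"older in $t$. Let \eqref{eq:P} fail at $(t_0,x_0)$, $t_0<T$, and let $x_h$ be the point at distance $h$ from $x_0$ on the inner normal. We prove that $V(t_0,x_h)/h\to\infty$. For time independent dynamics it follows that \eqref{eq:P} is equivalent to the Lipschitz continuity of $V$ on $\bar O$. If $\partial O\in C^3$ and $b$ is H\"older in $t$, we obtain
\begin{equation}\label{eq:intro}
\liminf_{h\downarrow0}\frac{V(t_0,x_h)}{h\log(1/h)}\ \ge\ \frac{c_*}{\kappa}\min_{a\in A}\ell(t_0,x_0,a),
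\end{equation}
where
\begin{equation}\label{eq:cstar}
c_*=\Big(1+\int_1^\infty e^{(1-u^2)/2}\,du\Big)^{-1}=0.60398\ldots
\end{equation}
and $\kappa$, defined in \eqref{eq:kappa}, bounds the rate at which noise in the normal direction can build up near $x_0$. The constant $c_*$ does not depend on the dimension or on the control set. It is attained by an uncontrolled linear diffusion in the unit disc, whose value function has modulus of continuity $h\log(1/h)$ on the whole disc. See Theorems \ref{t-lower} and \ref{t-sharp}.

We also determine what happens when \eqref{eq:P} holds on all of $[0,T]\times\partial O$. If $\partial O\in C^3$ and the data are Lipschitz in $(t,x)$, then $V/\rho$ is H\"older continuous up to the boundary before time $T$ (Theorem \ref{t-ratio}). The exponent can be arbitrarily small. For such data with time independent dynamics there is thus a gap: either $V$ has a H\"older continuous normal derivative, or $V/\rho$ blows up at least logarithmically at some boundary point.

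When $\sigma=0$, \eqref{eq:P} is Petrov's condition, and its equivalence with the Lipschitz continuity of the minimum time function is classical; see \cite{Vel97} and \cite[Chapter 8]{CS04}. For diffusions, it has long been known that barriers give Lipschitz estimates \cite{LM82,Lio83,DK07}, and we claim no novelty for the sufficiency of \eqref{eq:P}. Mere continuity has been obtained from probabilistic regularity of the boundary \cite{BS18}, and regular points for a class of kinetic diffusions have recently been classified in \cite{RR26}. Loss of regularity at characteristic boundary points of linear equations was studied in \cite{KN67} and, in the Heisenberg group, in \cite{Jer81}. The closest recent work is that of Abedin and Tralli \cite{AT25}. In a characteristic half-space of the Heisenberg group they prove linear growth and an expansion of solutions when the source term vanishes at a suitable rate, and they exhibit a bounded source for which the expansion fails. To our knowledge, neither the necessity of \eqref{eq:P} for general controlled diffusions nor the sharp bound \eqref{eq:intro} has appeared before.

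The proof of \eqref{eq:intro} uses the special function method, in the spirit of Davis's sharp inequalities for stopped Brownian motion \cite{Dav76}. The extremal diffusion is modelled on Brownian motion crossing a square root boundary \cite{Bre67,She67}. In the proof of Theorem \ref{t-ratio} we borrow from Krylov \cite{Kry90} the idea of dividing by a defining function of the domain and using its square root as a coordinate. In Krylov's approach a barrier common to all controls supplies a positive discount rate. Condition \eqref{eq:P} gives no such barrier, and we use the positivity of $\ell$ in its place.

Section \ref{sec:prelim} fixes the assumptions and recalls the known estimates. In Section \ref{sec:exit} we bound the exit time from below near a point where \eqref{eq:P} fails. The main theorems and the examples are in Section \ref{sec:main}. The Appendix contains the remaining proofs.

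\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix. The letter $C$ denotes a positive constant that may change from line to line. The following assumption is in force throughout.

\begin{asm}\label{a-main}
\begin{enumerate}
\item $\partial O\in C^2$.
\item $b$, $\sigma$ and $\ell$ are continuous on $[0,T]\times\R^n\times A$ and Lipschitz in $x$, uniformly in $(t,a)$.
\item $\sigma$ is $\frac12$-H\"older in $t$, uniformly in $(x,a)\in\bar O\times A$.
\item $\ell>0$.
\end{enumerate}
\end{asm}

By (1), $\rho$ is $C^2$ near $\partial O$. We set
\[
L^a_t\varphi=b(t,x,a)\cdot D_x\varphi+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(t,x,a)D_x^2\varphi\big),\qquad G^a=\partial_t+L^a_t .
\]
As in \cite{BSY}, a terminal cost $g\in C^{1,2}$ can be removed by passing from $(V,\ell)$ to $(V-g,\ell+G^ag)$. Our hypotheses and conclusions then refer to the latter pair.

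The first result is \cite[Theorem 4.1 and Proposition 2.2]{BSY}. It needs only $\ell\ge0$ in place of (4).

\begin{prop}\label{p-visc}
If \eqref{eq:P} holds on $[0,T)\times\partial O$, then $V$ is continuous on $\bar Q$ and is a viscosity solution of $\inf_{a\in A}\{G^aV+\ell\}=0$ in $Q$.
\end{prop}

The next one is the usual barrier and coupling argument. A proof is included in the Appendix.

\begin{prop}\label{p-lip}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that to each $(t,x)\in Q$ one can assign, in a Borel way, a constant control under which
\begin{equation}\label{eq:barrier}
\E_{t,x}[\tau-t]\le\omega(\rho(x)).
\end{equation}
Then $|V(t,x)-V(t,y)|\le C\|x-y\|+C\omega(C\|x-y\|)$ for all $t\in[0,T]$ and $x,y\in\bar O$. If \eqref{eq:P} holds on $[0,T]\times\partial O$, then \eqref{eq:barrier} holds with $\omega(h)=Ch$. Assumption \ref{a-main}(3) is not needed here.
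\end{prop}

\section{Exit times near an exceptional boundary point}\label{sec:exit}

In this section $(t_0,x_0)\in[0,T)\times\partial O$ is a point where \eqref{eq:P} fails. This means that
\begin{equation}\label{eq:fail}
\sigma^\top(t_0,x_0,a)D\rho(x_0)=0\ \text{ for all }a\in A,\qquad \mu\triangleq\min_{a\in A}L^a_{t_0}\rho(x_0)\ge0 .
\end{equation}
By Assumption \ref{a-main} there are $K_0,K_1>0$ such that
\begin{equation}\label{eq:K}
\|\sigma^\top(t,x,a)D\rho(x)\|^2\le K_0^2(t-t_0)+K_1^2\|x-x_0\|^2
\end{equation}
for all $a\in A$ and all $(t,x)\in[t_0,T]\times\bar O$ close enough to $(t_0,x_0)$. Define
\begin{equation}\label{eq:kappa}
\kappa=\inf\Big(K_0^2+K_1^2\max_{a\in A}\|\sigma(t_0,x_0,a)\|^2\Big)^{1/2},
\end{equation}
where the infimum runs over all such pairs. If $\kappa=0$ we read $1/\kappa$ as $+\infty$. Put $x_h=x_0+hD\rho(x_0)$.

For the logarithmic bound we need to know that, for some $\gamma_0\in(0,1]$, all $a\in A$ and all $(t,x)\in\bar Q$ near $(t_0,x_0)$,
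\begin{equation}\label{eq:holder}
L^a_t\rho(x)\ge-C\big(|t-t_0|+\|x-x_0\|\big)^{\gamma_0}.
\end{equation}
This follows from \eqref{eq:fail} when $\partial O\in C^3$ and $b$ is uniformly H\"older in $t$.

\begin{prop}\label{p-exit}
Let $\mathcal N$ be an open neighborhood of $(t_0,x_0)$, let $\tau_{\mathcal N}$ be the exit time of $(s,X_s)$ from $\mathcal N$, and set
\[
m(h)=\inf_{\alpha\in\mathcal A}\E_{t_0,x_h}[\tau\wedge\tau_{\mathcal N}-t_0].
\]
As $h\downarrow0$ the following hold.
\begin{enumerate}
\item[(i)] $m(h)/h\to\infty$.
\item[(ii)] Under \eqref{eq:holder}, $\liminf m(h)/(h\log(1/h))\ge c_*/\kappa$.
\item[(iii)] If $\mu>0$, then $m(h)/h^\gamma\to\infty$ for every $\gamma>\kappa/(\kappa+c_*\mu)$.
\end{enumerate}
\end{prop}

All three bounds come from one function, which we construct first. Let $R(u)=e^{u^2/2}\int_u^\infty e^{-y^2/2}dy$ be the Mills ratio, so that $c_*=1/(1+R(1))$. Define
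\[
f(\xi)=\begin{cases}1-c_*\xi/2,&0\le\xi\le2,\\[2pt] 1-c_*-c_*R(u)/u,\quad u=\sqrt{\xi/(\xi-2)},&\xi>2.\end{cases}
\]

\begin{lem}\label{l-f}
The function $f$ is positive and $C^1$ on $[0,\infty)$, and $q\triangleq-f'$ is positive. Moreover,
\begin{equation}\label{eq:ode}
f+\frac\xi2\Big(c_*-q\,[(\xi-2)^+]^2\Big)=1,\qquad \xi(\xi-2)\,q\le c_*,
\end{equation}
and, as $\xi\to\infty$,
\begin{equation}\label{eq:asym}
f=c_*\xi^{-1}+O(\xi^{-2}),\qquad q=c_*\xi^{-2}+O(\xi^{-3}).
\end{equation}
\end{lem}

\begin{proof}
On $[0,2]$ we have $q=c_*/2$ and \eqref{eq:ode} is clear. For $\xi>2$, the identities $R'=uR-1$ and $du/d\xi=-u^{-1}(\xi-2)^{-2}$ give
\[
q=\frac{c_*S}{\xi(\xi-2)},\qquad S=1-\frac{(u^2-1)R(u)}{u}.
\]
Since $u>1$ and $0<R(u)<1/u$, we have $0<S<1$. This proves $q>0$ and the inequality in \eqref{eq:ode}. Using $(\xi-2)/2=1/(u^2-1)$, we find
\[
\frac\xi2\big(c_*-q(\xi-2)^2\big)=c_*\Big(1+\frac{1-S}{u^2-1}\Big)=c_*\Big(1+\frac{R(u)}u\Big)=1-f .
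\]
As $\xi\downarrow2$ we have $u\to\infty$ and $R(u)=u^{-1}-u^{-3}+O(u^{-5})$. Hence $S=2u^{-2}+O(u^{-4})$, $f\to1-c_*$ and $q\to c_*/2$, so $f$ is $C^1$. As $\xi\to\infty$ we have $u\to1$ and $S=1+O(1/\xi)$, which gives the expansion of $q$. The choice of $c_*$ means exactly that $f(\infty)=0$. Therefore $f(\xi)=\int_\xi^\infty q$, and the remaining claims follow.
\end{proof}

For $r>0$ and $v\ge0$ write $\xi=v/r$, and set
\[
\phi(r,v)=-\int_0^{\xi}f(y)\,dy-c_*\log r,\qquad p(\xi)=\xi f(\xi)-c_* .
\]
Lemma \ref{l-f} implies
\begin{equation}\label{eq:size}
|\phi+c_*\log(r+v)|\le C,\qquad p\ge-c_*,\qquad |p|+f\le\frac C{1+\xi}.
\end{equation}
Below, $r$ will be the distance to the boundary and $v$ an upper bound for its squared volatility.

\begin{lem}\label{l-ito}
Let $r>0$ and $v\ge0$ be $C^{1,2}$ functions of $(t,x)$, and let $a\in A$. Put $b_1=G^ar$, $b_2=G^av$, $\sigma_1=\sigma^\top D_xr$ and $\sigma_2=\sigma^\top D_xv$. For $\chi\in C^2(\R)$, the function $U=r\chi(\phi(r,v))$ satisfies
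\begin{equation}\label{eq:GU}
G^aU=(\chi+p\chi')\,b_1+\chi'H+\frac{\chi''}{2r}\,\|p\sigma_1-f\sigma_2\|^2,
\end{equation}
where
\begin{equation}\label{eq:H}
H=-fb_2+\frac1{2r}\Big(q\|\sigma_2-\xi\sigma_1\|^2-c_*\|\sigma_1\|^2\Big).
\end{equation}
Furthermore, $H\ge-1$ wherever
\begin{equation}\label{eq:class}
\|\sigma_1\|^2\le v,\qquad\|\sigma_2\|^2\le4v,\qquad b_2\le1 .
\end{equation}
\end{lem}

\begin{proof}
We have $r\phi_r=p$ and $r\phi_v=-f$. The second derivatives of $\Phi=r\phi$ are
\[
\Phi_{rr}=\frac{\xi^2q-c_*}r,\qquad\Phi_{rv}=-\frac{\xi q}r,\qquad\Phi_{vv}=\frac qr .
\]
As a function of $(r,v)$, $U$ has gradient $(\chi+p\chi',-f\chi')$ and Hessian $\chi'D^2\Phi+r\chi''D\phi\otimes D\phi$. The chain rule gives \eqref{eq:GU}.

Assume \eqref{eq:class} and write $\|\sigma_1\|=\lambda\sqrt v$ with $\lambda\in[0,1]$. Then $\|\sigma_2-\xi\sigma_1\|\ge\sqrt v\,(\lambda\xi-2)^+$, and so
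\[
H\ge-f+\frac\xi2\Big\{q\,[(\lambda\xi-2)^+]^2-c_*\lambda^2\Big\}.
\]
The derivative in $\lambda$ of the expression in braces is
\[
2q\xi(\lambda\xi-2)^+-2c_*\lambda\le2\lambda\big(q\xi(\xi-2)^+-c_*\big)\le0 .
\]
The minimum is therefore at $\lambda=1$, where the lower bound for $H$ equals $-1$ by \eqref{eq:ode}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-exit}]
Fix $\bar\kappa>\kappa$, and choose $K_0,K_1>0$ in \eqref{eq:K} with $K_0^2+K_1^2\max_a\|\sigma(t_0,x_0,a)\|^2<\bar\kappa^2$. For a parameter $\eta\ge0$ let
\[
r=\frac{\rho(x)}{\bar\kappa},\qquad v_0=\frac{K_0^2(t-t_0)+K_1^2\|x-x_0\|^2}{\bar\kappa^2},\qquad v=v_0+\eta .
\]
In the notation of Lemma \ref{l-ito},
\[
b_2=\frac{K_0^2+K_1^2\|\sigma\|^2+2K_1^2\,b\cdot(x-x_0)}{\bar\kappa^2},\qquad\sigma_2=\frac{2K_1^2\,\sigma^\top(x-x_0)}{\bar\kappa^2}.
\]
Hence we can fix $\delta>0$, independent of $\eta$, such that \eqref{eq:class} holds for all $a\in A$ on
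\[
\mathcal R=\{(t,x):t\ge t_0,\ x\in O,\ v_0(t,x)<\delta\}.
\]
We may also assume that $\mathcal R\subset\mathcal N\cap Q$ and that $\rho$ is $C^2$ and $r\le1$ on $\bar{\mathcal R}$. By \eqref{eq:fail} and continuity, $b_1\ge-\omega(v_0)$ on $\mathcal R$ for all $a$, where $\omega\ge0$ is bounded and $\omega(0+)=0$.

Let $U$ be continuous on $\bar{\mathcal R}$, $C^{1,2}$ in $\mathcal R$ and zero where $r=0$. Let $\Gamma,B\ge0$ be such that $G^aU\ge-\Gamma$ in $\mathcal R$ for all $a$, and $U\le B$ where $v_0=\delta$. Take any control, start at $(t_0,x_h)$, and let $\theta$ be the exit time from $\mathcal R$. It\^o's formula and localization give
\[
U(t_0,x_h)\le\Gamma\,\E[\theta-t_0]+B\,\P\{v_0(\theta,X_\theta)=\delta\}.
\]
Since $b_2\le1$, we also have $\E v_0(\theta,X_\theta)\le Ch^2+\E[\theta-t_0]$. As $\theta\le\tau\wedge\tau_{\mathcal N}$, we conclude that
\begin{equation}\label{eq:key}
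U(t_0,x_h)\le\Big(\Gamma+\frac B\delta\Big)m(h)+\frac{CB}\delta h^2 .
\end{equation}

For (i) and (ii) we take $U=r\chi(\phi)$ with $\chi(\phi)=\log(1+\lambda e^{\phi})$ and $\lambda>0$ small. Then $\chi''\ge0$ and $0\le\chi'\le\min\{1,\chi\}$. Since $p$ is bounded and $p\ge-c_*>-1$, we get $0\le\chi+p\chi'\le C\chi$. By Lemma \ref{l-ito} and \eqref{eq:size}, inequality \eqref{eq:key} holds with
\[
\Gamma=1+C\sup_{0<y\le\delta}\omega(y)\log\big(1+C\lambda(y+\eta)^{-c_*}\big),\qquad B=C\lambda\delta^{-c_*},
\]
provided that the supremum is finite.

\textbf{(i)} Fix $J>0$ and let $\lambda=J\eta^{c_*}$ with $\eta\downarrow0$. The logarithm in $\Gamma$ is at most $\log(1+CJ)$, and it tends to zero uniformly for $y$ bounded away from zero. Thus $\Gamma\to1$ and $B\to0$. Fix $\eta>0$ with $\Gamma+B/\delta\le2$. At $(t_0,x_h)$ we have $r+v\to\eta$ as $h\downarrow0$, so \eqref{eq:size} and \eqref{eq:key} yield
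\[
\liminf_{h\downarrow0}\frac{m(h)}h\ge\frac1{2\bar\kappa}\log\Big(1+\frac JC\Big).
\]
Here $C$ does not depend on $J$, and $J$ is arbitrary.

\textbf{(ii)} Take $\eta=0$. By \eqref{eq:holder} we may use $\omega(y)=Cy^{\gamma_0/2}$. Since $\log(1+z)\le Cz^{\gamma_0/2}$ for $z\ge0$ and $c_*<1$, we have $\Gamma\le1+C\lambda^{\gamma_0/2}$. For fixed $\lambda$, \eqref{eq:size} shows that
\[
U(t_0,x_h)\sim\frac{c_*}{\bar\kappa}\,h\log(1/h).
\]
In \eqref{eq:key} let $h\downarrow0$, then $\lambda\downarrow0$, and finally $\bar\kappa\downarrow\kappa$.

\textbf{(iii)} Take $\eta=0$ and $\chi(\phi)=e^{\beta\phi}$ with $0<\beta<\mu/(\bar\kappa+c_*\mu)$. Then $c_*\beta<1$ and $(1-c_*\beta)\mu/\bar\kappa>\beta$. After decreasing $\delta$ we have $(1-c_*\beta)b_1\ge\beta$ on $\mathcal R$, and therefore
\[
G^aU\ge e^{\beta\phi}\big((1-c_*\beta)b_1-\beta\big)\ge0 .
\]
Now $U$ is comparable to $r(r+v)^{-c_*\beta}$, so \eqref{eq:key} gives $m(h)\ge h^{1-c_*\beta}/C$ for small $h$. The exponent can be brought arbitrarily close to $\kappa/(\kappa+c_*\mu)$.
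\end{proof}

\section{Modulus of continuity of the value function}\label{sec:main}

Recall that $V=0$ on $[0,T]\times\partial O$. A lower bound for $V(t_0,x_h)$ is thus a lower bound for the modulus of continuity of $V(t_0,\cdot)$ on $\bar O$.

\begin{thm}\label{t-lower}
Let Assumption \ref{a-main} hold, and suppose that \eqref{eq:P} fails at $(t_0,x_0)\in[0,T)\times\partial O$. Let $\mu$, $\kappa$ and $x_h$ be as in Section \ref{sec:exit}. As $h\downarrow0$ the following hold.
\begin{enumerate}
\item[(i)] $V(t_0,x_h)/h\to\infty$.
\item[(ii)] Under \eqref{eq:holder}, and in particular if $\partial O\in C^3$ and $b$ is uniformly H\"older in $t$,
\[
\liminf\frac{V(t_0,x_h)}{h\log(1/h)}\ge\frac{c_*}\kappa\min_{a\in A}\ell(t_0,x_0,a).
\]
\item[(iii)] If $\mu>0$, then $V(t_0,x_h)/h^\gamma\to\infty$ for every $\gamma>\kappa/(\kappa+c_*\mu)$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $V(t_0,x_h)\ge m(h)\inf_{(\mathcal N\cap Q)\times A}\ell$. Apply Proposition \ref{p-exit} and let $\mathcal N$ shrink to $(t_0,x_0)$.
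\end{proof}

Combining part (i) with Proposition \ref{p-lip} gives the stochastic counterpart of the characterization by Petrov's condition.

\begin{cor}\label{c-iff}
Let Assumption \ref{a-main} hold, and let $b$ and $\sigma$ be independent of $t$. The following are equivalent:
\begin{enumerate}
\item[(a)] \eqref{eq:P} holds at every point of $\partial O$;
\item[(b)] $V(t,\cdot)$ is Lipschitz on $\bar O$, uniformly in $t\in[0,T]$;
\item[(c)] $V(t,\cdot)$ is Lipschitz on $\bar O$ for some $t<T$.
\end{enumerate}
\end{cor}

On the other side of this threshold, $V$ is better than Lipschitz at the boundary. The next theorem is proved in the Appendix.

\begin{thm}\label{t-ratio}
In addition to Assumption \ref{a-main}, suppose that $\partial O\in C^3$, that $b,\sigma,\ell$ are Lipschitz in $(t,x)$ uniformly in $a$, and that \eqref{eq:P} holds on $[0,T]\times\partial O$. Then there is $\gamma>0$ such that $V/\rho$ is $\gamma$-H\"older on $[0,T']\times O$ for every $T'<T$.
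\end{thm}

We now test both theorems on one family of linear equations. Let $O$ be the unit disc in $\R^2$, let $\ell\equiv1$, and consider
\begin{equation}\label{eq:ex}
dX^1_s=-\big(\tfrac12+\mu\big)\,ds-2X^2_s\,dW_s,\qquad dX^2_s=dW_s,
\end{equation}
where $W$ is one-dimensional, $\mu$ is a real parameter, and there is no control. Put $x_0=(1,0)$ and $x_h=(1-h,0)$.

\begin{thm}\label{t-sharp}
There are $\mu_0,C_1>0$ such that the following hold for \eqref{eq:ex} when $|\mu|\le\mu_0$ and $t<T$. Condition \eqref{eq:P} holds on $\partial O\setminus\{x_0\}$, and it holds at $x_0$ if and only if $\mu<0$. If $\mu\ge0$, then $\mu$ is the number in \eqref{eq:fail}, and $\kappa=1$.
\begin{enumerate}
\item[(i)] If $\mu=0$, then
\[
\lim_{h\downarrow0}\frac{V(t,x_h)}{h\log(1/h)}=c_*,
\]
and $|V(t,x)-V(t,x')|\le C\|x-x'\|\log(4/\|x-x'\|)$ for all $x\neq x'$ in $\bar O$.
\item[(ii)] If $\mu>0$, then $V(t,\cdot)$ is H\"older on $\bar O$ of order $1-c_*\mu-C_1\mu^2$, but of no order greater than $1/(1+c_*\mu)$.
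\item[(iii)] If $\mu<0$, then $V(t,\cdot)/\rho$ is not H\"older on $O$ of any order greater than $2c_*|\mu|$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) shows that the rate and the constant in Theorem \ref{t-lower}(ii) are both optimal. Part (ii) shows that the exponent in Theorem \ref{t-lower}(iii) is optimal to first order in $\mu$; we do not determine the best exponent for a fixed $\mu>0$. By part (iii), there is no universal exponent in Theorem \ref{t-ratio}.

The example can be understood as follows. The process $X^1_s+(X^2_s)^2$ grows at the constant rate $\frac12-\mu$. Started from $x_h$ at time $0$, the diffusion leaves the disc roughly when $W_s^2$ falls to $(1-2\mu)s-2h$. The value $\mu=0$ corresponds to the square root boundary at which the expected crossing time ceases to be finite.
\end{rem}

\begin{proof}[Proof of Theorem \ref{t-sharp}]
Assume $|\mu|\le\frac14$ and write $L$ for the generator. Let
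\[
r=\tfrac12(1-\|x\|^2),\qquad v=x_2^2,\qquad y=1-x_1,\qquad\nu=1-2y .
\]
In $O$ we have $\rho/2\le r\le\rho$, $r\le y$ and $v\le2y$. In the notation of Lemma \ref{l-ito},
\[
\sigma_1=\nu x_2,\qquad\sigma_2=2x_2,\qquad b_2=1,\qquad b_1=\mu-\Pi,
\]
where $\Pi=(\frac12+\mu)y+2x_2^2$ satisfies $y/4\le\Pi\le5y$.

On the circle, $\sigma^\top D\rho=\sigma_1$, and $L\rho=b_1$ wherever $\sigma_1=0$. The latter happens at $x_0$, where $b_1=\mu$, and at the points with $x_1\in\{\frac12,-1\}$, where $b_1<0$. The gradient of $\sigma^\top D\rho=\nu x_2/\|x\|$ at $x_0$ is a unit tangent vector, and $\|\sigma(x_0)\|=1$. This proves the statements about \eqref{eq:P}, $\mu$ and $\kappa$.

To obtain supersolutions we modify $f$ on $[0,2]$. Let $\hat f=f+[(2-\xi)^+]^{3/2}$, which is again $C^1$, and define $\hat q$, $\hat p$, $\hat\phi$ and $\hat H$ from $\hat f$ as before. Formulas \eqref{eq:asym}--\eqref{eq:H} remain valid. Here
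\[
\hat H=-\hat f+\frac\xi2\big(\hat q\,(2-\nu\xi)^2-c_*\nu^2\big).
\]
Let $\hat H_1$ be this expression with $\nu$ replaced by $1$. For $\xi\ge2$, \eqref{eq:ode} gives $\hat H_1=-1$. For $\xi\le2$, writing $j=2-\xi$, we have
\[
\hat H_1=-1-j^{3/2}\Big(1-\frac34\xi j-\frac{c_*}4\xi\sqrt j\Big)\le-1,
\]
because $\xi j\le1$, $\xi\sqrt j\le\sqrt2$ and $c_*\sqrt2<1$. Moreover,
\[
\hat H-\hat H_1=\frac\xi2(\xi^2\hat q-c_*)(\nu^2-1)-2\xi^2\hat q\,(\nu-1),
\]
which is $O(y)$ by \eqref{eq:asym}. Together with \eqref{eq:size}, this shows that in $O$
\begin{equation}\label{eq:exest}
\hat H\le-1+C\Pi,\qquad\frac{|\hat p\sigma_1-\hat f\sigma_2|^2}r=\xi(\hat p\nu-2\hat f)^2\le C,\qquad|\hat p|\le C,\qquad\hat\phi\ge-C,
\end{equation}
with $C$ independent of $\mu$.

\textbf{(i)} Let $\mu=0$ and $U=r(\hat\phi+B)$. For a large constant $B$ we have $U\ge0$ and, by \eqref{eq:GU} and \eqref{eq:exest},
\[
LU=-(\hat\phi+B+\hat p)\Pi+\hat H\le-1\quad\text{in }O .
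\]
It\^o's formula gives
\[
V(t,x)\le U(x)\le c_*r\log(1/r)+Cr .
\]
Since $r(x_h)\sim h$, this bound and Theorem \ref{t-lower}(ii) prove the limit. The modulus of continuity follows from Proposition \ref{p-lip}, with $\omega(h)=Ch\log(e/h)$ for $h\le1$ and $\omega=C$ for $h\ge1$.

\textbf{(ii)} Let $\mu>0$ and $U=re^{\beta\hat\phi}$ with $\beta>0$. By \eqref{eq:GU} and \eqref{eq:exest},
\[
e^{-\beta\hat\phi}LU\le\mu-\beta+C\beta(\mu+\beta)-(1-C\beta)\Pi .
\]
Take $\beta=\mu+(6C+1)\mu^2$. For small $\mu$ we have $\beta\le2\mu$ and $C\beta\le1$, so the right side is at most $-\mu^2$. Since $\hat\phi$ is bounded below, It\^o's formula gives $V\le C_\mu U\le C_\mu'\rho^{1-c_*\beta}$. Now apply Proposition \ref{p-lip} and Theorem \ref{t-lower}(iii).

\textbf{(iii)} Let $\mu<0$. Since $Lr=-|\mu|-\Pi$,
\begin{equation}\label{eq:Z}
r(x)-|\mu|V(t,x)=Z(x)\triangleq\E_{t,x}\Big[r(X_\tau)+\int_t^\tau\Pi(X_s)\,ds\Big].
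\end{equation}
We first check that $Z(x_h)=o(h)$. For $\gamma\in(0,1)$, the bounds $r\le y$ and $x_2^2\le2y$ give
\[
y^{-\gamma}L(ry^\gamma)=Lr+\gamma\Big(\frac{(\frac12+\mu)r+2\nu x_2^2}y+\frac{2(\gamma-1)rx_2^2}{y^2}\Big)\le-|\mu|+C\gamma .
\]
For small $\gamma$ it follows that $\E_{t,x_h}\int_t^\tau y(X_s)^\gamma ds\le Ch^{1+\gamma}$. The process $r(X_{s\wedge\tau})$ is a supermartingale, and $r(X_\tau)=0$ on $\{\tau<T\}$. Hence $(T-t)\E r(X_\tau)\le\E\int_t^\tau r(X_s)ds$. Since $r+\Pi\le Cy^\gamma$, we obtain $Z(x_h)\le Ch^{1+\gamma}$.

For a lower bound take $U=re^{-\beta\hat\phi}$ with $\beta=2|\mu|$. For small $|\mu|$, \eqref{eq:GU} and \eqref{eq:exest} give
\[
e^{\beta\hat\phi}LU\ge\beta-(1+C\beta)|\mu|-C\Pi\ge-C\Pi .
\]
Thus $LU\ge-C\Pi$ and $0\le U\le Cr$. By It\^o's formula $U\le CZ$, and so $Z(x_h)\ge h^{1+2c_*|\mu|}/C$. In view of \eqref{eq:Z}, $V(t,x_h)/h$ tends to $1/|\mu|$ and stays below this limit by at least $h^{2c_*|\mu|}/C$.
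\end{proof}

We close with two examples showing that the hypotheses on time regularity in Theorem \ref{t-lower} cannot be dropped. In both, $O=(-1,1)$, $\ell\equiv1$, and \eqref{eq:P} fails at $(0,1)$.

\begin{exm}
\textbf{(i)} Let $dX_s=s^\gamma dW_s$ with $0<\gamma<\frac12$. For $t<s<T$ the reflection principle gives
\[
\P_{t,x}\{\tau>s\}\le C\rho(x)\Big(\int_t^su^{2\gamma}du\Big)^{-1/2}\le C\rho(x)(s-t)^{-1/2-\gamma}.
\]
The right side is integrable in $s$, so $V$ is Lipschitz in $x$ by Proposition \ref{p-lip}. Hence the exponent $\frac12$ in Assumption \ref{a-main}(3) cannot be lowered.

\textbf{(ii)} Let $dX_s=\omega(s)X_s\,ds$, where $\omega$ is continuous and strictly increasing with $\omega(0)=0$. For small $h$, the number $V=V(0,1-h)$ satisfies
\[
(V-h)\,\omega(h)\le\int_0^V\omega(s)\,ds=-\log(1-h)\le2h .
\]
Thus $V(0,1-h)/h\le1+2/\omega(h)$. Without \eqref{eq:holder}, the divergence in Theorem \ref{t-lower}(i) can therefore be arbitrarily slow.
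\end{exm}

\section{Appendix}

\subsection{Proof of Proposition \ref{p-lip}}
Fix $\alpha\in\mathcal A$, and let $X$ and $Y$ be the corresponding solutions started from $(t,x)$ and $(t,y)$. The variable $\Delta=\sup_{t\le s\le T}\|X_s-Y_s\|$ satisfies $\E\Delta\le C\|x-y\|$. Let $\tau$ be the exit time of $X$. On the event that $Y$ has not left $Q$ by time $\tau$, we have $X_\tau\in\partial O$ and so $\rho(Y_\tau)\le\Delta$. On this event, replace $\alpha$ after time $\tau$ by the constant control assigned to $(\tau,Y_\tau)$. The strong Markov property, \eqref{eq:barrier} and $\ell\ge0$ give
\[
V(t,y)\le\E\int_t^\tau\ell(s,X_s,\alpha_s)\,ds+C\,\E\Delta+C\,\E\omega(\Delta).
\]
Apply Jensen's inequality, take the infimum over $\alpha$, and exchange $x$ and $y$.

Now assume \eqref{eq:P} on $[0,T]\times\partial O$. We have
\[
L^a_t(1-e^{-M\rho})=Me^{-M\rho}\Big(L^a_t\rho-\frac M2\|\sigma^\top D\rho\|^2\Big),
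\]
and at each boundary point this is negative for a suitable pair $(a,M)$ with $M>0$. By compactness there are $\varepsilon,\gamma>0$ and finitely many pairs with the following property: for each $\bar z\in[0,T]\times\partial O$, one of them makes this expression at most $-2\gamma$ in the ball of radius $\varepsilon$ about $\bar z$.

Let $\rho(x)<\varepsilon$, and let $\bar z=(t,\bar x)$ with $\bar x$ the boundary point nearest to $x$. Choose the first pair that works for $\bar z$. For a small $\gamma'>0$ independent of $\bar z$, the function $U(z)=1-e^{-M\rho}+\gamma'\|z-\bar z\|^2$ satisfies $G^aU\le-\gamma$ in the ball. Let $\theta$ be the minimum of $\tau$ and the exit time from the ball under the control $a$. Then
\[
\gamma\,\E[\theta-t]+\gamma'\varepsilon^2\,\P\{\theta<\tau\}\le U(t,x)\le C\rho(x),
\]
and hence $\E[\tau-t]\le\E[\theta-t]+T\,\P\{\theta<\tau\}\le C\rho(x)$. For $\rho(x)\ge\varepsilon$ the bound is trivial. \qed

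\subsection{Proof of Theorem \ref{t-ratio}}
Choose $\psi\in C^3(\R^n)$ with $\psi=\rho$ near $\partial O$ and $0<\psi\le e^{-1}$ in $O$. Since $\psi/\rho$ is Lipschitz on $O$, it suffices to treat $V/\psi$. We write $z=(t,x)$ and $\bar z=(\bar t,\bar x)$, and a bar over a function means that it is evaluated at $\bar z$.

\textbf{(i) Removing the corner.} For $\eta\in(0,1]$ let $\zeta(t)=\min\{1,(T-t)/\eta\}$. Let $V_\eta$ be the value function with running cost $\zeta\ell$, and put $w=V_\eta/\psi$. The function $w$ is positive and continuous on $Q$. Since $\zeta$ is nonincreasing, Proposition \ref{p-lip} gives
\begin{equation}\label{eq:w}
w\le C_0\,\zeta,
\end{equation}
with $C_0$ independent of $\eta$. Suppose that $t\le T'$ and $\eta\le(T-T')/2$. The costs accumulated with $\ell$ and with $\zeta\ell$ differ only if $\tau>T-\eta$. In that case they differ by at most $C\eta$, while the second is at least $\frac12(T-T')\min\ell$. Hence $V_\eta\le V\le(1+C\eta)V_\eta$, and
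\begin{equation}\label{eq:approx}
|V/\psi-w|\le C\eta\quad\text{on }[0,T']\times O .
\end{equation}

\textbf{(ii) The equation for $w$.} Let $k=L^a_t\psi$ and $\pi=\sigma^\top D\psi$. Both are bounded and Lipschitz in $z$, uniformly in $a$. By Proposition \ref{p-visc}, $w$ is a viscosity solution of
\begin{equation}\label{eq:weq}
\inf_{a\in A}\{\mathcal L^aw+kw+\zeta\ell\}=0,\qquad\mathcal L^a=\psi G^a+(\sigma\pi)\cdot D_x .
\end{equation}
Put $u=\sqrt\psi$. The operator $\mathcal L^a$ generates a diffusion in $z$ with the Lipschitz drift $(\psi,\psi b+\sigma\pi)$ and with volatility $u\sigma$ in the $x$ variables. Along this diffusion $u$ has volatility $\pi/2$, and
\[
\mathcal L^au=\frac{uk}2+\frac{3\|\pi\|^2}{8u},\qquad\mathcal L^a\log\frac1\psi=-k-\frac{\|\pi\|^2}{2\psi}\le C,\qquad\mathcal L^a\frac1t\le0 .
\]
Let $\mathcal B^a$ be the generator of two copies $(z,\bar z)$ of this diffusion driven by the same Brownian motion, and let $\Theta=\|z-\bar z\|^2+(u-\bar u)^2$. The singular drift of $u$ is monotone, in the sense that
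\[
(u-\bar u)\Big(\frac{\|\pi\|^2}u-\frac{\|\bar\pi\|^2}{\bar u}\Big)=\|\pi\|^2+\|\bar\pi\|^2-\frac{\bar u}u\|\pi\|^2-\frac u{\bar u}\|\bar\pi\|^2\le\big(\|\pi\|-\|\bar\pi\|\big)^2 .
\]
All the other coefficients are Lipschitz in $(z,u)$, so $\mathcal B^a\Theta\le C\Theta$. For $\varepsilon>0$ define, on $((0,T)\times O)^2$,
\[
\Psi=\frac{2C_0}\eta\sqrt{\Theta+\varepsilon^2}+\varepsilon\Big(\log\frac1\psi+\log\frac1{\bar\psi}+\frac1t+\frac1{\bar t}\Big).
\]
Then $\Psi\ge2\varepsilon$. By the concavity of the square root, $\mathcal B^a\Psi\le C\Psi$, with $C$ independent of $a$, $\eta$ and $\varepsilon$.

\textbf{(iii) Comparison.} Let $N(\delta)=1+(M/\delta)^M$. We claim that, for a large $M$ independent of $\eta$ and $\varepsilon$,
\begin{equation}\label{eq:claim}
w\le(1+\delta)\bar w+N(\delta)\Psi\qquad\text{for all }z,\bar z\text{ and all }\delta>0 .
\end{equation}
Suppose not. Then
\[
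\lambda\triangleq\sup_{z,\bar z,\delta}\Big\{\frac{w-N(\delta)\Psi}{\bar w}-1-\delta\Big\}>0 .
\]
Where the expression in braces is positive, \eqref{eq:w} gives $\Psi\le C_0\zeta\le C_0\bar\zeta+\Psi/2$, and therefore $\Psi\le2C_0\bar\zeta$. These inequalities confine $(z,\bar z)$ to a compact subset of $((0,T)\times O)^2$. They then confine $\delta$ to a compact subset of $(0,\infty)$. Hence the supremum is attained, and from now on we work at a maximum point.

Differentiating in $\delta$ gives $(N-1)\Psi=\delta\bar w/M\le C_0\delta\bar\zeta/M$. If $\delta\le M$, then $N\le2(N-1)$. If $\delta>M$, then $N\Psi\le2\Psi\le4C_0\bar\zeta$. In either case
\begin{equation}\label{eq:NPsi}
N\Psi\le\frac{4C_0\,\delta\bar\zeta}M .
\end{equation}

Put $\Lambda=1+\delta+\lambda$. The function $w-\Lambda\bar w-N\Psi$ of $(z,\bar z)$ attains its maximum, which is zero, at our point. Also, $\Lambda w$ solves \eqref{eq:weq} with $\Lambda\zeta\ell$ in place of $\zeta\ell$. We apply the theorem on sums \cite[Theorem 3.2]{CIL92} and subtract the two viscosity inequalities, using in both the control that minimizes at $\bar z$. This gives
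\[
0\le\max_{a\in A}\big\{N\mathcal B^a\Psi+kw-\Lambda\bar k\bar w+\zeta\ell-\Lambda\bar\zeta\bar\ell\big\}.
\]
Since $\Lambda\bar w=w-N\Psi$, we have
\[
kw-\Lambda\bar k\bar w=(k-\bar k)w+\bar kN\Psi\le CN\Psi .
\]
Moreover $\zeta\ell-\bar\zeta\bar\ell\le C\|z-\bar z\|/\eta\le C\Psi$, and $\Lambda-1\ge\delta$. Consequently
\[
\delta\bar\zeta\min_{\bar Q\times A}\ell\le CN\Psi,
\]
with $C$ independent of $\eta$, $\varepsilon$ and $M$. For large $M$ this contradicts \eqref{eq:NPsi}, which proves \eqref{eq:claim}.

\textbf{(iv) Conclusion.} Let $\varepsilon\downarrow0$ in \eqref{eq:claim}, take $\delta=\eta$, and note that $\Theta\le C\|z-\bar z\|$. With \eqref{eq:approx} we obtain, for $z,\bar z\in[0,T']\times O$ and all small $\eta$,
\[
\Big|\frac V\psi(z)-\frac V\psi(\bar z)\Big|\le C\eta+C\eta^{-M-1}\|z-\bar z\|^{1/2}.
\]
(The case of zero time follows by continuity.) The choice $\eta=\|z-\bar z\|^{1/(2M+4)}$ proves the theorem with $\gamma=1/(2M+4)$. \qed

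\end{document}
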